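\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Optimal Depth for Sorting Random Inputs\\ with Networks of Large Sorters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the erasure channel, a $q$ by $q$ Reed-Solomon polarization kernel sorts the erasure pattern that it receives. Pfister and Urbanke showed that, for large $q$, each of the $\log_q N$ layers of the polar transform shrinks the unpolarized fraction by roughly $\sqrt q$. We ask what can be achieved with more layers and arbitrary wiring. Our main result is that, as $q$ and $\log_q N$ both tend to infinity, the least depth of a network of $q$-input sorters that sorts $N$ randomly ordered keys with high probability is $(2+o(1))\log_q N$. This is twice the counting bound.

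More generally, in the same limit and for fixed $\alpha\in(0,1]$, depth $(2\alpha+o(1))\log_q N$ suffices to bring every key within $N^{1-\alpha}$ of its place with high probability. With any smaller constant, every network does this for only a vanishing fraction of the keys. The construction restarts the polar transform on shrinking windows. The converse applies a square-root law at many scales at once, and it remains tight beyond the depth at which channel dispersion stops giving information.
\end{abstract}

\section{Introduction}

Polar codes achieve capacity by passing $N$ symbols through layers of small kernels~\cite{Arikan}. On an erasure channel, these layers move the erasures toward positions that are known in advance. The kernels are normally wired as a Kronecker power, and this fixes the number of layers. If one drops that convention, a natural question is, ``How many layers of ideal kernels does it take to put every erasure in a predictable place?''

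The ideal kernels for erasures are the $q\times q$ Reed-Solomon kernels of Mori and Tanaka~\cite{MT}. If $k$ of the $q$ code symbols are erased, then exactly the first $k$ input symbols cannot be recovered from the channel output and the earlier input symbols. In other words, the kernel sorts the erasure pattern. For independent erasures of probability $x$, position $i\in\mathcal Q\triangleq\{0,\ldots,q-1\}$ is therefore erased with probability
\begin{equation}
\psi_i(x)=\Pr\left(\mathrm{Bin}(q,x)\ge i+1\right).\label{eq:psi}
\end{equation}
The polar transform of length $q^t$ sorts a $t$-dimensional array along each axis in turn. Thus, our question concerns networks of $q$-input sorters acting on random inputs.

Pfister and Urbanke~\cite{PU}, extending the method of~\cite{HAU}, proved that for large $q$ this transform leaves a fraction of about $N^{-1/2}$ of the positions unpolarized. Similar results are now known for binary kernels and general channels~\cite{FHMV,GRY,WD}. The exponent $1/2$ is optimal because the number of erasures fluctuates by $\sqrt N$. That obstruction disappears when the number of erasures is given, since a sorting network then polarizes perfectly. Also, after $\log_qN$ layers, the inputs to a sorter can be strongly dependent. A sorter with dependent inputs can gain a factor $q$ instead of $\sqrt q$, as it does in the last layer of a sorting network. One might hope to sustain this faster rate.

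For networks that sort \emph{every} input, depth $O(\log_qN)$ is achievable with a large constant~\cite{AKS,Chvatal}, and simple constructions have depth $O(\log_q^2N)$~\cite{PP,DKP2}. Dobrokhotova-Maikova, Kozachinskiy, and Podolskii proved that depth $2\log_qN-O(1)$ is necessary~\cite{DKP}. Their argument uses inputs tailored to the network. For random inputs and $q=2$, Leighton and Plaxton obtained depth about $7.44\log_2N$ from the butterfly tournament, which is the binary polar transform~\cite{LP}. Size bounds for approximate sorting with $q=2$ appear in~\cite{KLMPSS}. For random inputs and large $q$, we know of no published bounds better than the worst-case constructions and the counting bound $(1-o(1))\log_qN$.

We show that the answer is $(2+o(1))\log_qN$ when $q\to\infty$ and $\log_qN\to\infty$. In this limit, the gain of $\sqrt q$ per layer found in~\cite{PU} can be sustained until the keys are sorted, and no wiring sustains a larger power of $q$. These are statements about networks. An arbitrary network need not admit successive cancellation decoding, and we make no claim about new codes.

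Section~\ref{sec:process} reduces the main theorem to two lemmas. The converse, which is the main contribution, is proved in Section~\ref{sec:converse}. The construction in Section~\ref{sec:construction} borrows three ideas from~\cite{LP}: measuring contraction in log-odds, recursing on shorter ranges of ranks, and treating exceptional wires separately. To reach the constant $2$, it repairs the exceptional wires while the others continue to polarize.

\section{The Sorting Process}\label{sec:process}

Throughout, $q\ge2$ is any integer, $n\triangleq\log_qN$, and $\log$ has base $2$.

\begin{defn}
A \emph{network} of depth $d$ has levels $0,\ldots,d$ with $N$ wires each. Layer $l$ consists of gates. A gate of size $k\le q$ reads $k$ wires of level $l-1$ and writes their keys, in increasing order, on a fixed list of $k$ wires of level $l$. Each wire of these two levels belongs to exactly one gate of the layer. Gates of size one are \emph{idle}. The \emph{load} $\bar d\le d$ is the total size of the non-idle gates divided by $N$.

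The output wires are numbered $1,\ldots,N$. For an integer $L\in[1,N]$, a key is \emph{$L$-placed} if its position and its rank differ by less than $L$. An arrangement is \emph{$L$-sorted} if all keys are $L$-placed. Thus, $1$-sorted means sorted.
\end{defn}

For a word $w=(i_1,\ldots,i_t)\in\mathcal Q^t$, let $\psi_w\triangleq\psi_{i_t}\circ\cdots\circ\psi_{i_1}$. Suppose the inputs to the $t$-layer polar transform lie below some threshold independently with probability $x$. Then, output $w$ lies below it with probability $\psi_w(x)$. The analysis in~\cite{PU} counts the outputs that are undecided at one threshold. For sorting, we need to count those that are undecided on a whole interval. Define
\[
\theta(x)\triangleq\ln\frac{x}{1-x},\qquad\lambda_q\triangleq\frac{3+2\ln q}{q}.
\]

\begin{lem}\label{lem:twopoint}
Let $0<x<y<1$ and $\eta\in(0,\frac12)$. The fraction of $w\in\mathcal Q^t$ with $\psi_w(x)\ge\eta$ and $\psi_w(y)\le1-\eta$ is at most
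\[
\frac{2\lambda_q^t\ln(1/\eta)}{\theta(y)-\theta(x)}.
\]
\end{lem}
\begin{IEEEproof}
Let $D_w(z)$ be the derivative of $\theta(\psi_w(z))$ with respect to $\theta(z)$. For $A\sim\mathrm{Bin}(q,z)$, we have $z(1-z)\psi_i'(z)=\mathrm{Cov}(A,\ind\{A>i\})$. Hence,
\begin{align*}
D_i(z)&=\E[A\,|\,A>i]-\E[A\,|\,A\le i]\\
&\ge\max(i+1,qz)-\min(i,qz)\\
&\ge\max\left(1,|i-\lfloor qz\rfloor|\right).
\end{align*}
Summing gives $\frac1q\sum_i1/D_i(z)\le\lambda_q$. By the chain rule, the average of $1/D_w(z)$ over $\mathcal Q^t$ is at most $\lambda_q^t$.

Let $\Theta=\theta(y)-\theta(x)$ and integrate over $z\in[x,y]$. The average of $\int D_w^{-1}\,\mathrm d\theta$ is at most $\lambda_q^t\Theta$. Each word being counted has $\int D_w\,\mathrm d\theta\le2\ln(1/\eta)$, so the Cauchy-Schwarz inequality gives $\int D_w^{-1}\,\mathrm d\theta\ge\Theta^2/(2\ln(1/\eta))$. Markov's inequality finishes the proof.
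\end{IEEEproof}

The next lemma turns this estimate into a step that can be repeated. A probability is called \emph{negligible} if it is at most $N^{C}e^{-c\ln^2N}$ for absolute constants $C,c>0$.

\begin{lem}\label{lem:phase}
Let $q\ge7$, let $n$ exceed a sufficiently large absolute constant, and put $m=\lfloor n^{1/5}\rfloor$. For $q^{12m^2}\le L\le N$, there is a random network of depth $m^2+O(m)$ that, except with negligible probability, makes any given $L$-sorted arrangement $L'$-sorted, where
\[
L'=\left\lfloor40\,q^{3m}\lambda_q^{m^2/2}L\right\rfloor.
\]
\end{lem}
\begin{IEEEproof}
See Section~\ref{sec:construction}.
\end{IEEEproof}

For the converse, we follow one key and charge it $\log k$ for each gate of size $k$ that it visits. Errors are measured in units of
\[
\Delta\triangleq\bar d+\log\left(q(d+1)\right).
\]

\begin{lem}\label{lem:converse}
For every $\epsilon>0$, there is a constant $C_\epsilon$ such that the following holds for all $q$, $N$, $L$, and all networks. Order the input uniformly at random and tag a uniformly random key. Let $B$ be its total charge and let $G$ be the event that it ends $L$-placed. Then,
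\[
\E\left(2\log(N/L)\,\ind_G-B\right)^+\le\epsilon\log N+C_\epsilon\Delta.
\]
\end{lem}
\begin{IEEEproof}
See Section~\ref{sec:proofconverse}.
\end{IEEEproof}

We can now state the main result. For $q\ge7$, we have $\lambda_q<1$ and we define
\[
\mu_q\triangleq\frac{2\ln q}{\ln(1/\lambda_q)}=2+O\left(\frac{\ln\ln q}{\ln q}\right).
\]

\begin{thm}\label{thm:main}
Let the input order be uniformly random.
\begin{enumerate}
\item[(i)] For $q\ge7$ and sufficiently large $n$, there is a network of depth at most
\[
\mu_q\log_q(N/L)+O(n^{4/5})
\]
whose output is $L$-sorted except with negligible probability. The constants are absolute.
\item[(ii)] Fix $\delta>0$ and let $q\to\infty$ and $n\to\infty$. For networks of depth at most
\[
d_\delta\triangleq2\log_q(N/L)-\delta n,
\]
the expected fraction of $L$-placed keys tends to $0$.
\item[(iii)] In the same limit, for networks of depth $N^{o(1)}$ with at most $d_\delta N/q$ non-idle gates, the probability that the output is $L$-sorted tends to $0$.
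\end{enumerate}
\end{thm}
\begin{IEEEproof}
For (i), note that every arrangement is $N$-sorted. Apply Lemma~\ref{lem:phase} repeatedly, with independent randomness, until the accuracy is at most $\max(L,L_0)$, where $L_0=q^{12m^2}$. Each application lowers the base-$q$ logarithm of the accuracy by at least $m^2/\mu_q-3m-2$. Since $\mu_q$ is bounded for $q\ge7$, the depth used is at most $\mu_q\log_q(N/L)+O(n/m+m^2)$.

If $L<L_0$, we then sort consecutive blocks of length $4L_0$, and do so again with the blocks shifted by $2L_0$. This sorts completely. Indeed, for each rank $k$, only the positions in $(k-L_0,k+L_0]$ can hold a key on the wrong side of $k$. Sorting blocks preserves this property, and these positions lie in a single block in one of the two rounds. Any $M$ keys can be sorted in depth $O(\lceil\log_qM\rceil^2)$~\cite{PP}, so the two rounds have depth $O(m^4)$. Finally, fix the random wiring by averaging.

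In (ii) and (iii), we have $\bar d\le d_\delta\le2n$. Therefore, $\Delta=o(\log N)$ and the expectation in Lemma~\ref{lem:converse} is $o(\log N)$. In (ii), we always have $B\le d_\delta\log q$. The expectation is then at least $\Pr(G)\,\delta\log N$, so $\Pr(G)\to0$. In (iii), the average of $B$ over the tagged key is at most $d_\delta\log q$ for every input. The expectation is then at least $\delta\log N$ times the probability that the output is $L$-sorted.
\end{IEEEproof}

To return to erasures, choose $k$ uniformly from $\{1,\ldots,N\}$ and erase a uniformly random set of $k$ inputs. Let each gate move its erasures to its first outputs. Call an erasure \emph{stray} if it ends outside the first $k$ outputs of the network.

\begin{cor}
Fix $\tau\in(0,2)$ and let $q\to\infty$ and $n\to\infty$. Over all networks of depth at most $\tau n$, the least expected fraction of outputs holding a stray erasure is $N^{-\tau/2+o(1)}$.
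\end{cor}
\begin{IEEEproof}
Identify the erasures with the $k$ smallest keys of a random input. A key of rank $y$ in position $t$ is stray for $(t-y)^+$ values of $k$. Since the displacements $t-y$ sum to zero, the fraction in question is $\E|t-y|/(2N)$ for a tagged key. Now, apply parts (i) and (ii) of Theorem~\ref{thm:main} with $L=\lceil N^{1-\tau/2+\delta}\rceil$ and $L=\lceil N^{1-\tau/2-\delta}\rceil$, respectively, and let $\delta\to0$.
\end{IEEEproof}

At $\tau=1$, this is the exponent found in~\cite{PU}.

\subsection{Numerical Examples}

\begin{example}
For $q=2^8$ and $q=2^{16}$, one finds $\mu_q<3.83$ and $\mu_q<2.83$. Thus, for large $N$, depths $3.83n$ and $2.83n$, respectively, suffice to sort almost all inputs.
\end{example}

\begin{example}
Let $q$ and $n$ tend to infinity and allow depth $1.5n$. The counting bound does not rule out exact sorting at this depth. By Theorem~\ref{thm:main}, however, the best achievable displacement of a typical key is $N^{1/4+o(1)}$.
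\end{example}

\section{Arbitrary Networks of Large Sorters}\label{sec:converse}

\subsection{Intuitive Approach}

We begin with a heuristic explanation of the constant $2$. Let the keys be uniform on $[0,1)$. To be placed accurately, a key must at some point share a gate with a key of nearly the same value. Suppose that, at every scale, the cheapest way to gain $s$ more bits of agreement costs $cs$.

Consider the first time the tagged key meets a key with the same $s$ leading bits. It has paid at least $cs$, and we suppose that it has paid exactly this. Then, its wire draws on about $2^{cs}$ inputs. A monotone function of that many inputs has a threshold of width at least about $2^{-cs/2}$. So, the position of the key reveals at most $cs/2$ of its $s$ leading bits.

If the key is to go on and meet much closer keys, then the other $s-cs/2$ bits must still be paid for. This payment goes to comparisons with keys whose leading bits are different, so it does not help at the finer scales. Hence, these $s$ bits really cost $cs+(s-cs/2)$. Consistency requires $c\ge1+c/2$, or $c\ge2$.

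The difficulty is that different keys may progress at different times and by different means. We therefore prove inequalities that hold along the path of the tagged key.

\subsection{Rigorous Approach}

Let the input keys $X=(X_i)$ be independent and uniform on $[0,1)$. Write $X_z$ for the key on wire $z$. Let $I$ be the tagged input and $Z_l$ the wire of the tagged key at level $l$. Given $X$, the map $I\mapsto Z_l$ is a bijection. Thus, for each fixed $l$, the wire $Z_l$ is uniform and independent of $X$.

We use the standard facts behind the zero-one principle~\cite{Knuth}. For each $x$, the bit $\ind\{X_z\le x\}$ is a monotone function of the input bits $\ind\{X_i\le x\}$. Flipping one input bit flips exactly one bit at each level. Moreover, input $i$ with value $x$ reaches $z$ exactly when its bit is pivotal for the bit of $z$. Let $\pi_{iz}(x)$ be the probability of this event given $X_i=x$. Then, $X_z$ has density $f_z=\sum_i\pi_{iz}$.

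For an integer $u\ge0$, the \emph{$u$-color} of a key $x$ is $\lfloor2^ux\rfloor$. Let $C_u$ be the $u$-color of the tagged key. Let $\F_u$ be generated by $C_u$ and the $u$-colors of all inputs. Let $q_l(u)\ge1$ be the number of keys of color $C_u$ in the gate that the tagged key visits in layer $l$.

\begin{defn}
For $u\le a$ and $0\le j\le j'\le d$, let
\begin{align*}
B_u(j,j')&\triangleq\sum_{j<l\le j'}\log q_l(u),\\
R_u(j,j')&\triangleq-\log\Pr(Z_j\,|\,Z_{j'},\F_u),\\
K_{u,a}(j)&\triangleq-\log\Pr(C_a\,|\,Z_j,\F_u).
\end{align*}
Each conditional probability is evaluated at the realized values. Random times are substituted after these variables have been defined for fixed times. Let $t_u$ be the largest $j\le d$ with $B_u(0,j)=0$.
\end{defn}

Thus, $B=B_0(0,d)$. The time $t_u$ is nondecreasing in $u$, and $t_u<d$ means that the tagged key meets another key of its $u$-color.

Given $\F_u$, the set of wires carrying color $C_u$ is determined at every level. These wires form a network of depth $d$ with gates of size at most $q$. Its inputs are independent and uniform on an interval, and the tagged key is uniform among them. The other keys are independent of what happens inside it. After rescaling, the scales $(u,a)$ become the scales $(0,a-u)$ of this smaller network. We refer to this as \emph{restriction}.

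Write $U\preceq V$ if $\E(U-V)^+\le C\Delta$, where $C$ does not depend on $q$, $N$, the network, the scales, or the times. The relation holds \emph{on an event} if it holds after both sides are multiplied by the indicator of that event. A bounded number of such relations can be added and chained. Our basic tool is that, for nonnegative $Y_1,\ldots,Y_k$,
\begin{equation}
\E\max_i\log^+Y_i\le\log\Big(1+\sum_i\E Y_i\Big),\label{eq:max}
\end{equation}
by Jensen's inequality. So, if $\E Y(j,j')=O(q)$ for every fixed pair of times, then $\log Y(j,j')\preceq0$ for arbitrary random times.

In the next five lemmas, $u\le a$, $s=a-u$, and $j\le j'$ are arbitrary random times. By restriction and~\eqref{eq:max}, the proofs take $u=0$ and fixed times. They use the abbreviations $M=2^s$, $C=C_s$, and $K=K_{0,s}$.

\begin{lem}\label{lem:paths}
We have $R_a(j,j')\preceq R_u(j,j')\preceq B_u(j,j')$.
\end{lem}
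\begin{IEEEproof}
Given $Z_{j'}$ and $\F_s$, the variable $2^{R_s-R_0}$ is a likelihood ratio for $Z_j$, so its mean is at most $1$. For the second relation, let $\Gamma=(Z_j,\ldots,Z_{j'})$. Consider a backward walk from $Z_{j'}$ that picks a uniform input at each gate. It follows $\Gamma$ with probability $2^{-B_0(j,j')}$. Therefore,
\[
\E\,2^{R_0-B_0}\le\E\frac{2^{-B_0(j,j')}}{\Pr(\Gamma\,|\,Z_{j'})}\le1.
\]
\end{IEEEproof}

The next lemma is the square-root law. It rests on the familiar bound for the influences of a monotone function~\cite{ODonnell}.

\begin{lem}\label{lem:sqrt}
We have $K_{u,a}(j)\succeq s-\frac12B_u(0,j)$.
\end{lem}
\begin{IEEEproof}
The covariance of $\ind\{X_z\le x\}$ and $\ind\{X_i\le x\}$ is $x(1-x)\pi_{iz}(x)$. Bessel's inequality gives $x(1-x)\sum_i\pi_{iz}(x)^2\le\frac14$. By the Cauchy-Schwarz inequality,
\[
2\sqrt{x(1-x)}\sum_i\pi_{iz}(x)\sqrt{\Pr(I=i\,|\,Z_j=z)}\le1.
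\]
The triple $(I,Z_j,X_I)$ has density $\pi_{iz}(x)/N$. Hence, the variable
\[
Y=2\sqrt{X_I(1-X_I)}\;2^{s-K(j)-R_0(0,j)/2}
\]
satisfies
\[
\E Y\le\frac1N\sum_z\int_0^1M\,\Pr(C=\lfloor Mx\rfloor\,|\,Z_j=z)\,\mathrm dx=1.
\]
The nonnegative variable $-\log(2\sqrt{X_I(1-X_I)})$ has mean less than $1$. Thus, $K(j)\succeq s-\frac12R_0(0,j)$, and Lemma~\ref{lem:paths} finishes the proof.
\end{IEEEproof}

Next, we show that the position of a key can reveal more about its color only through visits to gates containing other colors.

\begin{lem}\label{lem:pay}
We have
\[
K_{u,a}(j)-K_{u,a}(j')\preceq B_u(j,j')-B_a(j,j').
\]
\end{lem}
\begin{IEEEproof}
Condition on the gate visited in layer $l$. Let $k$ be its size, let $\nu(c)$ be the number of its keys with $s$-color $c$, and let $\bar\nu(c)=\E\nu(c)$. Put
\[
Y_1=\frac{\bar\nu(C)/k}{\Pr(C\,|\,Z_{l-1})},\qquad Y_2=\Pr(C\,|\,Z_l)\frac{\nu(C)}{\bar\nu(C)}.
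\]
Given $Z_{l-1}$, the mean of $Y_1$ is at most $\sum_c\bar\nu(c)/k=1$. Since $Z_l$ is independent of $X$, we also have
\[
\E[Y_2\,|\,Z_l=z]\le\sum_c\Pr(C=c\,|\,Z_l=z)\frac{\E\nu(c)}{\bar\nu(c)}=1,
\]
where the sum is over colors of positive probability. Now,
\[
\log(Y_1Y_2)=K(l-1)-K(l)-\log\frac{q_l(0)}{q_l(s)}.
\]
This is zero if the gate is idle. Otherwise, its positive part has mean at most $2$ by~\eqref{eq:max}. The sum of the positive parts over all layers therefore has mean at most $2\bar d$, and it bounds the error for every $j\le j'$. The bound survives restriction because a non-idle gate of the smaller network comes from a non-idle gate of the original.
\end{IEEEproof}

A key that meets a very close key could have come from many places.

\begin{lem}\label{lem:meet}
On $\{t_a<d\}$, we have $R_u(t_u,t_a)\succeq s$.
\end{lem}
\begin{IEEEproof}
Fix a gate and all inputs except $X_i$. The route of any other key depends only on which inputs are smaller than it. So, this route is either the one taken when $X_i$ is smallest or the one taken when $X_i$ is largest. It follows that, as $X_i$ varies, at most $2q$ other keys ever enter the gate. The probability that $X_i$ has the $s$-color of one of them is at most $2q/M$. For $j<d$, this gives
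\begin{align*}
\E&\left[2^{s-R_0(0,j)}\ind\{q_{j+1}(s)\ge2\}\right]\\
&\le\frac MN\sum_{z,i}\Pr(I=i\,|\,Z_j=z)\frac{2q}M=2q.
\end{align*}
Thus, $R_0(0,t_s)\succeq s$ on $\{t_s<d\}$. Up to time $t_0$, the tagged key visits only idle gates, so its wires at levels $0$ and $t_0$ determine each other. Hence, $R_0(t_0,t_s)=R_0(0,t_s)$.
\end{IEEEproof}

The last lemma concerns a wire that collects its key from many earlier wires. These wires cannot all take an unlikely color together, so revealing the colors must narrow down the source of the key.

\begin{lem}\label{lem:spread}
With $R_u=R_u(j,j')$ and $R_a=R_a(j,j')$, we have
\[
K_{u,a}(j)\preceq R_u-R_a+(4s-R_u)^+.
\]
\end{lem}
\begin{IEEEproof}
Since $\E2^{K(j)}\le M$, we have $K(j)\preceq s$. Together with Lemma~\ref{lem:paths}, this proves the claim on $\{R_0<3s\}$.

For each color $c$, let $\phi_c$ equal $1$ on the interval of color $c$, fall linearly to $0$ across each adjacent color interval, and vanish elsewhere. Then, $|\phi_c'|\le M$ and $\int|\phi_c'|\le2$. For a wire $z$ of level $j$, define
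\[
p_z(c)\triangleq\frac1M+\Pr\left(|\lfloor MX_z\rfloor-c|\le1\right).
\]
Fix a wire $z'$ of level $j'$ and write $\omega_z=\Pr(Z_j=z\,|\,Z_{j'}=z')$. Consider the function of $X$ given by
\[
S_c\triangleq\sum_{z:\,\omega_z\le M^{-3}}\frac{\omega_z}{p_z(c)}\,\phi_c(X_z).
\]
Its mean is at most $1$ and its coefficients are at most $M^{-2}$.

Resample input $i$, and let $X_z^i$ and $S_c^i$ be the new values. Then,
\begin{align*}
|\phi_c&(X_z)-\phi_c(X^i_z)|\\
&\le\int_0^1|\phi_c'(x)|\left|\ind\{X_z\le x\}-\ind\{X_z^i\le x\}\right|\mathrm dx.
\end{align*}
For each $x$, at most one bit of level $j$ changes, so $|S_c-S_c^i|\le2M^{-2}$. The bit of $z$ changes with probability $2x(1-x)\pi_{iz}(x)$, and the sum of this over $i$ is at most $f_z(x)/2$. Since $\int|\phi'_c|f_z\le Mp_z(c)$, we get $\sum_i\E|S_c-S_c^i|\le M/2$. The Efron-Stein inequality~\cite{BLM} now gives
\[
\mathrm{Var}(S_c)\le\frac12\sum_i\E(S_c-S_c^i)^2\le\frac1{2M}.
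\]
There are $M$ colors, so
\begin{equation}
\E\max_cS_c\le1+\Big(\sum_c\mathrm{Var}(S_c)\Big)^{1/2}\le2.\label{eq:maxS}
\end{equation}

Now, define
\[
Y_1=\frac{2^{R_s-R_0}\,\ind\{R_0\ge3s\}}{p_{Z_j}(C)},\qquad Y_2=2^{K(j)}p_{Z_j}(C).
\]
Given $\F_s$ and $Z_{j'}=z'$, the wire $Z_j$ ranges over wires of color $C$. Summing over its values, the factor $2^{R_s}$ cancels their conditional probabilities. The conditional mean of $Y_1$ is therefore at most the sum of $\omega_z/p_z(C)$ over wires $z$ of color $C$ with $\omega_z\le M^{-3}$. This sum is at most $\max_cS_c$. As $Z_{j'}$ is independent of $X$, \eqref{eq:maxS} gives $\E Y_1\le2$. Also, $\E[Y_2\,|\,Z_j=z]\le\sum_cp_z(c)\le4$. On $\{R_0\ge3s\}$, we have $\log(Y_1Y_2)=K(j)-R_0+R_s$, which proves the claim there.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:converse}}\label{sec:proofconverse}

For $u\le b$, let $T(u,b)\triangleq B_u(0,t_b)$. Fix an integer $H\ge1$, on which the constants in $\preceq$ may now depend. Let $u_i=u+is$ for $0\le i\le H$, and let $b=u_H+4s$. We claim that, on $\{t_b<d\}$,
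\begin{equation}
T(u,b)\succeq Hs+\frac12\sum_{i=0}^{H-1}T(u_i,u_{i+1}).\label{eq:recursion}
\end{equation}

Put $j=t_{u_H}$ and $j'=t_b$. Abbreviate $T_i=T(u_i,u_{i+1})$, $K_i=K_{u_i,u_{i+1}}$, and $j_i=t_{u_{i+1}}\le j$. Since $B_{u_{i+1}}(0,j_i)=0$, we have
\begin{align*}
B_{u_i}&(0,j)-B_{u_{i+1}}(0,j)\\
&=T_i+B_{u_i}(j_i,j)-B_{u_{i+1}}(j_i,j)\\
&\stackrel{(a)}{\succeq}T_i+K_i(j_i)-K_i(j)\\
&\stackrel{(b)}{\succeq}s+\tfrac12T_i-K_i(j),
\end{align*}
where $(a)$ is Lemma~\ref{lem:pay} and $(b)$ is Lemma~\ref{lem:sqrt}. Summing over $i$ and using $B_{u_H}(0,j)=0$ gives
\begin{equation}
B_u(0,j)\succeq Hs+\frac12\sum_iT_i-\sum_iK_i(j).\label{eq:early}
\end{equation}

On $\{t_b<d\}$, Lemmas~\ref{lem:paths} and~\ref{lem:meet} show that $R_{u_i}(j,j')\succeq R_{u_H}(j,j')\succeq4s$. So, the last term in Lemma~\ref{lem:spread} can be dropped for each pair $(u_i,u_{i+1})$. The remaining terms telescope, and
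\begin{equation}
\sum_iK_i(j)\preceq R_u(j,j')-R_{u_H}(j,j')\preceq B_u(j,j').\label{eq:late}
\end{equation}
The last step uses $R_{u_H}\ge0$ and Lemma~\ref{lem:paths}. Since $T(u,b)=B_u(0,j)+B_u(j,j')$, \eqref{eq:early} and~\eqref{eq:late} prove~\eqref{eq:recursion}.

Next, we iterate. Let $c_0=0$ and
\[
c_{\rho+1}=\frac H{H+4}\left(1+\frac{c_\rho}2\right).
\]
The event $\{t_b<d\}$ implies $\{t_a<d\}$ for all $a\le b$. By induction on $\rho$, \eqref{eq:recursion} gives $T(u,b)\succeq c_\rho(b-u)$ on $\{t_b<d\}$ whenever $(H+4)^\rho$ divides $b-u$. The sequence $c_\rho$ tends to $2H/(H+8)$. Given $\epsilon\in(0,1)$, choose $H$ and $\rho$ with $c_\rho\ge2-\epsilon$. Rounding $b$ down to a multiple of $(H+4)^\rho$ costs only a constant. Thus, for every integer $b\ge0$,
\begin{equation}
\E\left((2-\epsilon)\,b\,\ind\{t_b<d\}-B\right)^+\le C_\epsilon\Delta.\label{eq:meeting}
\end{equation}

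It remains to show that a well-placed key has usually met a close key. Condition on $\F_b$ and $I$. This determines whether $t_b=d$ and, in that case, it determines the output wire. The rank of the tagged key is still uniform over $N_b$ consecutive values, where $N_b$ is the number of keys of color $C_b$. Since $\E[1/N_b]\le2^b/N$, we get
\[
\Pr(G,\,t_b=d)\le2L\,2^b/N.
\]
Take $b=\lfloor\log(N/L)-\epsilon\log N\rfloor$. If $b<0$, then the expectation in the lemma is at most $2\epsilon\log N$. Otherwise, the last probability is at most $2N^{-\epsilon}$ and
\[
2\log(N/L)\le(2-\epsilon)b+3\epsilon\log N+2.
\]
By~\eqref{eq:meeting}, the expectation in the lemma is at most
\[
C_\epsilon\Delta+3\epsilon\log N+2+4N^{-\epsilon}\log N.
\]
The last two terms are bounded in terms of $\epsilon$, and $\Delta\ge1$. Replacing $\epsilon$ by $\epsilon/3$ proves the lemma.

\section{Networks Built from Polar Transforms}\label{sec:construction}

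In this section, we prove Lemma~\ref{lem:phase}. Let
\[
\lambda=\lambda_q,\quad r=q^m,\quad Q=r^m,\quad\eta=e^{-\ln^2N}.
\]
Since $\ln N=n\ln q$, every fixed power of $\ln N$ is $o(r)$ as $n\to\infty$, uniformly in $q$. Let $P=2\lceil\ln^2N\rceil$ and let $W$ be a multiple of $P$ in $[8L,9L]$. Note that $W\ge Q^{12}$ and $\lambda q\ge1$.

We identify keys with their ranks. To avoid boundary cases, extend the arrangement to $\Z$ by putting a dummy key $t$ in each position $t\notin[1,N]$. For any fixed wiring, the wires carrying keys below $1$ or above $N$ do not depend on the input. Deleting them at the end leaves a network with $N$ wires per level.

\subsection{Restarting the Process}

Divide the positions into blocks $(\beta W,(\beta+1)W]$, for $\beta\in\Z$. Shuffle each block uniformly, split it into groups of size $P$, and sort each group. \emph{Window} $\beta$ consists of the upper halves of the groups in block $\beta$ and the lower halves of the groups in block $\beta+1$. Shuffle each window uniformly. The shuffles are independent and are part of the wiring, so they cost no depth. Sorting the groups takes depth $O(\log^2n)=O(m)$ by~\cite{PP}. All later wiring is deterministic.

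This step makes the contents of each window predictable, whatever the input was. We describe window $0$, whose keys lie in $[-L,2W+L]$. The other windows are treated by translation.

\begin{lem}\label{lem:window}
There is a nondecreasing function $p:\mathbb R\to[0,1]$, independent of the input, with $p(0)=0$, $p(2W)=1$, and
\begin{equation}
\theta(p(k'))-\theta(p(k))\ge(k'-k)/W\label{eq:slope}
\end{equation}
for $0<k<k'<2W$. For each integer $k$, the fraction of keys in window $0$ that are at most $k$ is within $W^{-1/3}$ of $p(k)$, except with negligible probability.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:window}.
\end{IEEEproof}

\subsection{Regular Wires}

The rest of the network has stages $j=0,\ldots,m-1$, each of depth $m+1$. Every wire is \emph{regular} or \emph{special}. It also has a \emph{label}, which is a deterministic interval that contains its key except with negligible probability.

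At the start of stage $j$, the regular wires from each window form \emph{bundles} indexed by $w\in\mathcal Q^{jm}$. Initially, the window is a single bundle. During a stage, some wires are withdrawn, as described below. The rest of bundle $w$ is split into sets of $r$ wires, and each set passes through the $m$-layer polar transform. Output $v\in\mathcal Q^m$ joins bundle $wv$.

By induction, each wire in bundle $w$ is computed by a tree of sorters from $q^{|w|}$ distinct positions of the window. Different wires of the bundle use disjoint sets of positions. In particular, the bundle has at most $Wq^{-|w|}$ wires.

The leaves of one tree are a sample, without replacement, of at most $Q$ keys from the window. Let $\kappa=2W^{-1/3}$ and fix an integer $k$. Outside the exceptional event of Lemma~\ref{lem:window}, each successive leaf is at most $k$ with conditional probability at most $p(k)+\kappa$. It is less than $k$ with conditional probability at least $p(k)-\kappa$. By coupling with independent bits, the key $y$ at the root satisfies
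\begin{align*}
\Pr(y\le k)&\le\psi_w(p(k)+\kappa),\\
\Pr(y<k)&\ge\psi_w(p(k)-\kappa),
\end{align*}
up to negligible terms. Here, $\psi_w$ is $0$ to the left of $[0,1]$ and $1$ to the right.

Give bundle $w$ the label $J_w$, defined as the set of real $k\in[-L,2W+L]$ such that
\[
\psi_v(p(k)+\kappa)\ge\eta\quad\text{and}\quad\psi_v(p(k)-\kappa)\le1-\eta
\]
for every prefix $v$ of $w$ whose length is a multiple of $m$, including $w$ itself. By monotonicity, this is an interval. It is contained in the label of the parent bundle. It is a valid label by a union bound over the integers outside it and the ancestors of the wire.

Define the target lengths
\[
\ell_m\triangleq r^3\lambda^{m^2/2}W,\qquad\ell_j\triangleq r^{m-j}\ell_m.
\]
We have $\ell_0\ge3W$ and $\ell_m\ge r^3W/\sqrt Q$.

\begin{lem}\label{lem:long}
Fix an interval of length $2\ell_j$. At the start of stage $j$, at most $\ell_m/r^3$ regular wires have a label that meets this interval and has length at least $\ell_{j+1}/6$.
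\end{lem}
\begin{IEEEproof}
Let $\ell=\ell_{j+1}/12\ge W/Q$. We first show that, for every real $k$, the fraction of $w\in\mathcal Q^{jm}$ with $[k,k+\ell]\subseteq J_w$ is
\begin{equation}
O\left(\lambda^{jm}(W/\ell)\ln^2N\right).\label{eq:fraction}
\end{equation}
We may assume $\ell\le3W$, since otherwise there is no such $w$. Note that $\sqrt\kappa=O(Q^{-2})$.

Suppose that $p(k)\ge\sqrt\kappa$ and $p(k+\ell)\le1-\sqrt\kappa$. Take $x=p(k)+\kappa$ and $y=p(k+\ell)-\kappa$. By~\eqref{eq:slope},
\[
\theta(y)-\theta(x)\ge\ell/W-O(\sqrt\kappa)\ge\ell/(2W),
\]
and Lemma~\ref{lem:twopoint} gives~\eqref{eq:fraction}. If $p(k)<\sqrt\kappa$, take $x=2\sqrt\kappa$ and $y=4\sqrt\kappa$ instead. Each word being counted has $\psi_w(x)\ge\eta$, and a union bound gives $\psi_w(y)\le Qy\le\frac12$. Since $\theta(y)-\theta(x)\ge\ln2$, Lemma~\ref{lem:twopoint} again gives~\eqref{eq:fraction}. The case $p(k+\ell)>1-\sqrt\kappa$ is symmetric.

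Each label counted in the lemma contains one of $O(r)$ fixed cells of the grid $\ell\Z$. A cell is in the range of at most three windows. By~\eqref{eq:fraction} and the bound on bundle sizes, the number of wires is
\[
O(r^2\ln^2N)\,\lambda^{jm}W^2/\ell_j.
\]
Since $\lambda q\ge1$, the quantity $\lambda^{jm}W^2/\ell_j$ is nondecreasing in $j$. At $j=m$, it equals $\ell_m/r^6$. The claim follows because $\ln^2N=o(r)$.
\end{IEEEproof}

\subsection{Special Wires}

Wires that polarize too slowly are repaired by insertion, which gains a factor $q$ per layer. One key can be inserted into a sorted list of $q^t-1$ keys in $t$ layers. To do this, sort it with the $q-1$ entries whose indices are multiples of $q^{t-1}$. Then, recursively insert the $q$ results into the $q$ remaining runs. By padding, a key can be inserted into a list of $4r-1$ keys in $m+1$ layers.

We maintain the following invariant at the start of stage $j$. Every regular label has length at most $\ell_j$. Every special wire is \emph{attached} to a point $c\in\ell_j\Z$ and has label $[c-2\ell_j,c+2\ell_j]$. This holds for $j=0$, when there are no special wires. Stage $j$ has three steps.

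\begin{enumerate}
\item Each regular wire whose label is longer than $\ell_{j+1}$ becomes special. It is attached to the point of $\ell_j\Z$ nearest the midpoint of its old label.
\item Consider a special wire attached to $c$, and let $c_i=c-2\ell_j+i\ell_{j+1}$. For each $i=1,\ldots,4r-1$, withdraw a regular wire whose label lies within $\ell_{j+1}/3$ of $c_i$. Call these wires \emph{pivots}. Different special wires use different pivots. If the labels are correct, the pivots are in increasing order. Insert the special key among them. For $0\le i<4r$, output $i$ then lies in $[c_i-\ell_{j+1}/3,\,c_{i+1}+\ell_{j+1}/3]$. It becomes a special wire of stage $j+1$ attached to $c_i$.
\item From each bundle, withdraw fewer than $r$ further wires so that its size is divisible by $r$. These wires idle and become special wires of stage $j+1$, attached to the points of $\ell_{j+1}\Z$ nearest their label midpoints. The remaining regular wires pass through their polar transforms, in parallel with the insertions.
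\end{enumerate}

The invariant is preserved, provided that there are enough pivots. We check this by induction on $j$. Let $\sigma_j$ be the largest number of special wires attached to one point after the first step of stage $j$.

By Lemma~\ref{lem:long}, the first step adds at most $\ell_m/r^3$ wires per point. The third step withdraws at most $Q$ wires per window, and $O(1+\ell_0/W)=O(r^3Q)$ windows can contribute to one point. Since $W\ge Q^{12}$, it also adds at most $\ell_m/r^3$ wires per point. In the second step, each point of $\ell_{j+1}\Z$ receives one wire from each special wire at four points of $\ell_j\Z$. Hence, $\sigma_0\le\ell_m/r^3$ and $\sigma_{j+1}\le4\sigma_j+2\ell_m/r^3$. For $j<m$, this gives
\[
\sigma_j\le2\cdot4^j\ell_m/r^3\le\ell_m/r^2.
\]
The demand for pivots at a point $c'\in\ell_{j+1}\Z$ is at most $4\sigma_j$.

For the supply, consider the keys within $\ell_{j+1}/6$ of $c'$. There are at least $\ell_{j+1}/4$ and at most $N^{O(1)}$ of them. Each can reach only $N^{O(1)}$ wires. By a union bound, for the sorted input and some outcome of the shuffles, all of them lie on wires whose labels contain them. So, at least $\ell_{j+1}/4$ wires have labels that come within $\ell_{j+1}/6$ of $c'$. This is a deterministic statement about the labels.

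At most $5\sigma_j$ of these wires are special. By Lemma~\ref{lem:long}, at most $\ell_m/r^3$ are regular with labels of length at least $\ell_{j+1}/6$. All the others can serve as pivots for $c'$, and for no other point. Since
\[
\ell_{j+1}/4-5\sigma_j-\ell_m/r^3\ge4\sigma_j,
\]
the supply is sufficient.

After the last stage, every label has length at most $4\ell_m$. Except with negligible probability, each of the keys $1,\ldots,N$ is within $2\ell_m$ of the midpoint of its label. Delete the dummy wires and number the remaining outputs in order of these midpoints. The $t$-th smallest midpoint is then within $2\ell_m$ of $t$. So, each key is displaced by at most $4\ell_m\le36r^3\lambda^{m^2/2}L<L'$. The total depth is $m(m+1)+O(m)$. This proves Lemma~\ref{lem:phase}.

\section{Conclusion}

We have viewed the Reed-Solomon kernel as a sorter and asked how quickly arbitrary networks of such sorters can order a random input. As $q$ and $\log_qN$ tend to infinity, accuracy $L$ requires depth $2\log_q(N/L)+o(\log_qN)$, and repeated polar transforms achieve this depth. In the same limit, a network of depth $N^{o(1)}$ that sorts a constant fraction of all inputs needs $(2-o(1))(N/q)\log_qN$ sorters. This is twice the counting bound $\log N!/\log q!$.

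Two questions remain. First, what is the optimal constant for a fixed $q$? The error term in Lemma~\ref{lem:pay} prevents our converse from determining it. Second, can the same depth be achieved with explicit wiring in place of the random shuffles?

\appendices

\section{The Contents of a Window}\label{app:window}

Here, we prove Lemma~\ref{lem:window}. For $x\in[0,1]$, let
\[
g(x)\triangleq\frac1P\,\E\left(\mathrm{Bin}(P,x)-P/2\right)^+,
\]
and let $g(x)=0$ for $x<0$. Define $p(k)=g(k/W)$ for $k\le W$ and $p(k)=1-g(2-k/W)$ for $k\ge W$. These agree at $k=W$ because $g(1)=\frac12$.

The derivative $g'(x)=\Pr(\mathrm{Bin}(P-1,x)\ge P/2)$ is increasing and $g(0)=0$. Hence, $g'(x)\ge g(x)/x\ge g(x)$ on $(0,1]$. It follows that $\theta\circ g$ has derivative at least $1$ there. With the symmetry of $p$, this proves~\eqref{eq:slope}. We also use
\begin{equation}
g(x)=x-\tfrac12+g(1-x),\label{eq:gsym}
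\end{equation}
and the Chernoff bound $g(x)\le e^{-\Omega(P)}$ for $x\le\frac18$.

Let $x_0$ and $x_1$ be the fractions of keys that are at most $k$ in blocks $0$ and $1$. A group is a sample of size $P$ without replacement. Its law is within $P^2/W$, in total variation, of sampling with replacement. So, the expected number of keys at most $k$ in the upper halves of block $\beta\in\{0,1\}$ is $Wg(x_\beta)+O(P^2)$.

A transposition within the block changes this number by at most $1$. By Azuma's inequality for a random permutation~\cite{McDiarmid}, a deviation of $t$ from the mean has probability at most $2e^{-t^2/(2W)}$. Take $t=W^{2/3}/4$. Except with negligible probability, the fraction of keys at most $k$ in window $0$ is then within $\frac12W^{-1/3}+O(P^2/W)$ of
\begin{equation}
g(x_0)+x_1-g(x_1).\label{eq:mean}
\end{equation}

It remains to compare~\eqref{eq:mean} with $p(k)$. By reflection, we may assume $k\le W$. The input is $L$-sorted, so there are three cases.
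\begin{itemize}
\item If $L\le k\le W-L$, then $x_0=k/W$ and $x_1=0$. Thus, \eqref{eq:mean} equals $p(k)$.
\item If $k<L$, then $x_0\le\frac18$ and $x_1=0$. Both~\eqref{eq:mean} and $p(k)$ are at most $e^{-\Omega(P)}$.
\item If $W-L<k\le W$, then $x_0+x_1=k/W$, $x_0\ge\frac78$, and $x_1\le\frac18$. By~\eqref{eq:gsym}, both~\eqref{eq:mean} and $p(k)$ are within $e^{-\Omega(P)}$ of $k/W-\frac12$.
\end{itemize}
Since $e^{-\Omega(P)}$ and $P^2/W$ are both $o(W^{-1/3})$, the lemma follows.

\begin{thebibliography}{99}
\bibitem{Arikan} E. Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{MT} R. Mori and T. Tanaka, ``Source and channel polarization over finite fields and Reed-Solomon matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{PU} H. D. Pfister and R. Urbanke, ``Near-optimal finite-length scaling for polar codes over large alphabets,'' arXiv:1605.01997.
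\bibitem{HAU} S. H. Hassani, K. Alishahi, and R. Urbanke, ``Finite-length scaling for polar codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{FHMV} A. Fazeli, H. Hassani, M. Mondelli, and A. Vardy, ``Binary linear codes with optimal scaling: Polar codes with large kernels,'' arXiv:1711.01339.
\bibitem{GRY} V. Guruswami, A. Riazanov, and M. Ye, ``Ar{\i}kan meets Shannon: Polar codes with near-optimal convergence to channel capacity,'' arXiv:1911.03858.
\bibitem{WD} H.-P. Wang and I. Duursma, ``Polar codes' simplicity, random codes' durability,'' arXiv:1912.08995.
\bibitem{AKS} M. Ajtai, J. Koml\'os, and E. Szemer\'edi, ``Sorting in $c\log n$ parallel steps,'' \emph{Combinatorica}, vol.~3, 1983.
\bibitem{Chvatal} V. Chv\'atal, ``Lecture notes on the new AKS sorting network,'' Tech. Rep., Rutgers University, 1992.
\bibitem{PP} B. Parker and I. Parberry, ``Constructing sorting networks from $k$-sorters,'' \emph{Inform. Process. Lett.}, vol.~33, 1989.
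\bibitem{DKP2} N. Dobrokhotova-Maikova, A. Kozachinskiy, and V. Podolskii, ``Towards simpler sorting networks and monotone circuits for majority,'' arXiv:2310.12270.
\bibitem{DKP} N. Dobrokhotova-Maikova, A. Kozachinskiy, and V. Podolskii, ``Constant-depth sorting networks,'' arXiv:2208.08394.
\bibitem{LP} T. Leighton and C. G. Plaxton, ``Hypercubic sorting networks,'' \emph{SIAM J. Comput.}, vol.~27, 1998.
\bibitem{KLMPSS} N. Kahale, T. Leighton, Y. Ma, C. G. Plaxton, T. Suel, and E. Szemer\'edi, ``Lower bounds for sorting networks,'' in \emph{Proc. ACM Symp. Theory of Computing}, 1995.
\bibitem{Knuth} D. E. Knuth, \emph{The Art of Computer Programming}, vol.~3, 2nd ed. Addison-Wesley, 1998, Sec.~5.3.4.
\bibitem{ODonnell} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge Univ. Press, 2014.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
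\bibitem{McDiarmid} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1989.
\end{thebibliography}

\end{document}
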